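# The Value of Arbitrary Domain Knowledge for Learning in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints supplied by an expert can make a graphical model learnable from little data. Their value is usually measured by counting the parameters they leave free, a count justified only for large samples and for correct, regular models. This paper determines the value of *arbitrary* Domain Knowledge up to absolute constants. First, we assume nothing about the expert or the data. We show that the smallest guaranteed gap between the maximized log-likelihood and the leave-one-out log-likelihood of a learner is, within a factor of 9, the logarithm of the spectral norm of an explicit tensor. The Frobenius norm of the same tensor gives Shtarkov's classical formula for sequential prediction. Second, for independent data and a correct expert, we characterize the minimax KL risk of every model by a formula that involves a single observation. Neither result needs convexity, smoothness or bounded likelihood ratios, and neither loses a logarithmic factor. Finally, we evaluate the gap for Parameter Sharing. Under any convex constraints the Bayesian predictor with a flat prior attains the optimal constant. As an example, we show that an expert who names the shared parameters of a Bayesian Multinet improves the guarantee by at most a constant factor.

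## 1 Introduction

When training data is scarce, much of a model has to come from Domain Knowledge. Niculescu, Mitchell and Rao [17] showed how to use several kinds of knowledge about the conditional probability distributions (CPDs) of a graphical model: Parameter Sharing, Parameter Sharing Trees, Probability Mass Sharing and Probability Ratio Sharing. For Parameter Sharing they proved that, with infinite data, their estimators converge to the best distribution allowed by a possibly mistaken expert. The benefit on small data sets, which was their motivation, they showed by experiment. They left open how the different kinds of knowledge interact.

This paper answers the question behind that work: how much is a given piece of Domain Knowledge worth on a finite data set? We identify the knowledge with the set $\mathcal M$ of distributions that it allows, and we put no restriction on this set. The answer depends on whether the expert can be trusted. We give a formula, with matching upper and lower bounds, for each situation.

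In Section 3 nothing is assumed. We arrange the square roots of the maximized likelihoods of all data sets in a tensor $T$, and prove that the minimax leave-one-out regret lies between $\log_2\|T\|$ and $9\log_2\|T\|$ (Theorem 3.1). Section 4 treats independent data. There the minimax KL risk is governed by the largest ratio, over priors, between the information in one observation and its contraction coefficient (Theorem 4.1). These are our two main results. Section 5 applies the first framework to the constraints of [17], to their combinations and to incomplete data. Section 6 gives examples, and the last section lists what remains open. We start with earlier work.

## 2 Related Work

Estimators under parameter constraints are derived in [17] and [18]. A valid constraint need not help the Maximum Likelihood Estimator on small samples [19]. Sample complexity bounds for networks of known structure appear in [8]. For a correct, regular model with $d$ parameters, Wilks [22] describes the limit of the likelihood ratio, and Stone [21] shows that the leave-one-out log-likelihood is asymptotically the maximized log-likelihood minus $d$.

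For sequential prediction, Shtarkov [20] found the exact minimax regret of every model. Averaging sequential predictions gives a batch learner [24], but in parametric models the resulting bound has an extra factor $\log n$. Leave-one-out analysis avoids this factor in particular families [11], [16]. The closest work to Section 3 is that of Fogel and Feder [10]. They study the minimax leave-one-out regret, find it for the multinomial model and bound it for classes of finite VC dimension.

Metric entropy determines the minimax KL risk of rich nonparametric classes when KL and Hellinger distances are comparable [24], and local entropy bounds the Hellinger risk [4]. Information-theoretic characterizations in [13] and [15] concern cumulative risk. Recently Compton et al. [7] removed the factor $\log n$ for mixtures of $M$ arbitrary densities, obtaining expected risk $O(M/n)$ when the model is correct. We know of no earlier characterization, for either criterion, that covers every model without logarithmic loss.

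Several of our tools have precedents. Square roots of likelihood ratios and tempered Shtarkov sums give upper bounds in [3] and [12]. Restarts remove a logarithm in stochastic optimization [14]. Contraction coefficients come from [1], their description by convex envelopes is in [2], and they give lower bounds on Bayes risk in [23]. Shrinking a convex set toward its best point is the argument of [5].

## 3 A General Framework for Unreliable Domain Knowledge

A *case* is a pair $z=(x,y)$. The *context* $x$ belongs to a countable set and is not modelled. The *outcome* $y$ belongs to a finite set that may depend on $x$. A *model* is a nonempty set $\mathcal M$ of conditional distributions $p(z)=p(y|x)$. Logarithms are natural unless marked otherwise.

Graphical models fit this framework in two ways. At the *Record Level*, $x$ says which variables are observed and $y$ lists their values. This covers missing data and hidden variables. At the *Entry Level*, available for complete data, $x$ is a CPD and $y$ is one value drawn from it. Both levels give the same likelihood, and they differ in what is left out during cross-validation.

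For a data set $S=(z_1,\dots,z_n)$, let
$$L(S)=\sup_{p\in\mathcal M}\prod_{i=1}^n p(z_i).$$
A *learner* assigns a conditional distribution $\hat p_S$, not necessarily in $\mathcal M$, to each finite multiset $S$ of cases.

**Leave-One-Out Regret.** Let $CV(S)=\sum_i\log\hat p_{S-z_i}(z_i)$. The regret of the learner on a data set with $L(S)>0$ is $\log L(S)-CV(S)$. We denote by $V_N$ the infimum, over learners, of the worst regret on data sets of at most $N$ cases.

If a case with all values missing is allowed, padding shows that "at most $N$" can be read as "exactly $N$". A bound $V$ on the regret gives, for all exchangeable $Z_1,\dots,Z_{n+1}$ with $n<N$, an expected log-loss on $Z_{n+1}$ within $V/(n+1)$ of that of every $p\in\mathcal M$. The converse holds too, because a fixed data set in random order is exchangeable. In particular, for $n$ independent cases from *any* distribution $P$,
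$$E\,KL(P,\hat p)\le\inf_{p\in\mathcal M}KL(P,p)+\frac{V}{n+1},\tag{3.1}$$
where KL is averaged over contexts. This is a finite sample counterpart of the asymptotic guarantee in [17].

**Likelihood Tensor.** For contexts $\mathbf x=(x_1,\dots,x_n)$, define
$$T_{\mathbf x}(y_1,\dots,y_n)=\sqrt{L\big((x_1,y_1),\dots,(x_n,y_n)\big)}.$$
The spectral norm of a tensor is its largest inner product with a product of unit vectors. Since $T_{\mathbf x}$ is nonnegative,
$$\|T_{\mathbf x}\|=\max_{q_1,\dots,q_n}\ \sum_{y}T_{\mathbf x}(y)\sqrt{q_1(y_1)\cdots q_n(y_n)},$$
where the $q_i$ are probability distributions. We define
$$D_N=\sup_{1\le n\le N}\ \sup_{\mathbf x}\ \log_2\|T_{\mathbf x}\|.$$

Taking $n=1$ shows that $V_N\ge0$ and $D_N\ge0$. The number $D_N$ depends only on the maximized likelihood, which [17] computes in closed form for each of its frameworks. Every additional constraint can only decrease it.

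**3.1 Learning - Arbitrary Knowledge, Arbitrary Data.** The two quantities above agree up to an absolute constant.

THEOREM 3.1. *For every model and every $N$,*
$$D_N\ \le\ V_N\ \le\ (12\log 2)\,D_N\ \le\ 9D_N.$$

For known contexts, Shtarkov's sequential regret is $\log\sum_yT_{\mathbf x}(y)^2$. Passing from sequential to batch learning therefore replaces the Frobenius norm by the spectral norm.

The theorem has a second reading. Let $\Lambda=L(S)/\prod_iq_i(y_i)$ be the likelihood ratio statistic for testing $q=q_1\times\dots\times q_n$ against $\mathcal M$. Then $\|T_{\mathbf x}\|=\max_qE_q\sqrt\Lambda$. So a model obeys a finite sample form of Stone's theorem if and only if it obeys a finite sample form of Wilks' theorem for all product nulls.

We need two lemmas. In both, $Z_j=(X_j,Y_j)$, $j=1,\dots,n$, are the cases of a fixed data set $S$ with $L(S)>0$, listed in uniformly random order.

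LEMMA 3.1. *If $S'$ consists of the cases in $t$ fixed positions, then $\frac1tE\log L(S')\ge\frac1n\log L(S)$. If a learner has regret at most $v$ on data sets of size $t$, then for every $j\ge t$,*
$$E\log\hat p_{Z_1,\dots,Z_{t-1}}(Z_j)\ge\frac1n\log L(S)-\frac vt.$$

**Proof of Lemma 3.1:** For each $p\in\mathcal M$ we have $\log L(S')\ge\sum_{z\in S'}\log p(z)$, and the right side has mean $\frac tn\sum_i\log p(z_i)$. Taking the supremum over $p$ gives the first claim. For the second, we may take $j=t$ by symmetry. Given the set $S'$ of the first $t$ cases, the conditional mean is $CV(S')/t\ge(\log L(S')-v)/t$. Now apply the first claim. $\square$

LEMMA 3.2. *Let $a,k\ge1$ and $a+k-1=n$. Suppose a rule assigns, to any $a-1$ cases and any $k$ further contexts, a joint distribution $\mu$ for the outcomes in those contexts. Then there is a learner such that, on data sets of size $n$,*
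$$\frac1nCV(S)\ge\frac1kE\log\mu(Y_a,\dots,Y_n),$$
*where $\mu$ is computed from $Z_1,\dots,Z_{a-1}$ and $X_a,\dots,X_n$.*

**Proof of Lemma 3.2:** The learner knows $n-1$ cases and the context of the test case. Order these $n$ items so that the test case is among the last $k$. Compute $\mu$, and take the conditional distribution of the test outcome given the outcomes that precede it. (Any distribution may be used if the condition has probability zero.) This does not use the test outcome. The learner predicts with the average of these distributions over all such orders.

Choosing a uniform test case and then a uniform admissible order is the same as choosing a uniform order and then a uniform position among the last $k$. By concavity of the logarithm,
$$\frac1nCV(S)\ge\frac1k\sum_{j=a}^nE\log\mu(Y_j\mid Y_a,\dots,Y_{j-1}),$$
and the chain rule finishes the proof. $\square$

**Proof of Theorem 3.1:** *Upper bound.* Let $W=D_N\log2$, which we may assume finite. By induction on $n\le N$ we construct a learner with regret at most $12W$ on data sets of size $n$.

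*Base case:* For $n=1$, predict in proportion to $L(x,y)$. The regret is $\log\sum_yL(x,y)=2\log\|T_x\|\le2W$. For $n=2$, ignore the training case and do the same. Since $L(z_1,z_2)\le L(z_1)L(z_2)$, the regret is at most $4W$.

*Induction Step:* Let $n\ge3$, $a=\lceil2n/3\rceil<n$ and $k=n-a+1>n/3$. Train the learner already built for size $a$ on the first $a-1$ cases, and call the result $q$. For the last $k$ contexts $\mathbf x=(X_a,\dots,X_n)$, define
$$\mu(y_a,\dots,y_n)\ \propto\ T_{\mathbf x}(y_a,\dots,y_n)\prod_{j=a}^n\sqrt{q(y_j|X_j)}.$$
The normalization constant is at most $\|T_{\mathbf x}\|\le e^W$. It is positive when $L(S)>0$, because $q(Z_j)>0$ by Lemma 3.1. When it is zero, $\mu$ may be arbitrary. Therefore
$$\log\mu(Y_a,\dots,Y_n)\ge\frac12\log L(Z_a,\dots,Z_n)+\frac12\sum_{j=a}^n\log q(Z_j)-W.$$
Write $\ell=\frac1n\log L(S)$. Lemma 3.2 and the two parts of Lemma 3.1 give
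$$\frac1nCV(S)\ge\frac\ell2+\frac12\Big(\ell-\frac{12W}a\Big)-\frac Wk\ge\ell-\frac{9W}n-\frac{3W}n.$$
This completes the induction.

*Lower bound.* Suppose a learner has regret at most $V<\infty$ on all data sets of at most $N$ cases. Fix contexts $x_1,\dots,x_n$ with $n\le N$, distributions $q_1,\dots,q_n$, and $\eta\in(0,1)$. Let $w_t$ be the length of the interval $[t-1,t]\cap[(1-\eta)n,n]$. Then
$$0\le w_t\le1,\qquad\sum_tw_t=\eta n,\qquad\sum_t\frac{w_t}t\le\log\frac1{1-\eta}.$$
For a permutation $\sigma$ and outcomes $y$ in the support of $q$, put
$$M_\sigma(y)=\prod_{t=1}^n\left(\frac{\hat p_{z_{\sigma(1)},\dots,z_{\sigma(t-1)}}(z_{\sigma(t)})}{q_{\sigma(t)}(y_{\sigma(t)})}\right)^{w_t}.$$
Fix $\sigma$ and draw $y$ from $q$. By Jensen's inequality, each factor has mean at most 1 given the earlier outcomes. Hence $E_qM_\sigma\le1$.

Now fix $y$ with $\Lambda(y)>0$ and draw $\sigma$ uniformly. Lemma 3.1 gives
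$$E_\sigma\log M_\sigma(y)\ge\sum_tw_t\Big(\frac1n\log\Lambda(y)-\frac Vt\Big)\ge\eta\log\Lambda(y)-V\log\frac1{1-\eta}.$$
By Jensen's inequality again, $\Lambda(y)^\eta\le(1-\eta)^{-V}E_\sigma M_\sigma(y)$. Averaging over $y$, we obtain
$$E_q\Lambda^\eta\le(1-\eta)^{-V}.$$
The choice $\eta=1/2$ gives $\|T_{\mathbf x}\|\le2^V$. $\square$

**3.2 Choosing Among Sharing Schemes.** An expert may offer several candidate schemes, with models $\mathcal M_s$ and maximized likelihoods $L_s$. In [17] they are compared by marginal likelihood. The regret gives a score that comes with a guarantee.

THEOREM 3.2. *Let $w_s>0$ sum to one. Suppose that, on data sets of at most $N$ cases, each $\mathcal M_s$ has a learner with regret at most $v_s$. Then a single learner satisfies, on all such data sets,*
$$CV(S)\ge\sup_s\Big[\log L_s(S)-2v_s-2\log\frac1{w_s}\Big].$$

**Proof of Theorem 3.2:** Take $a=\lceil n/2\rceil$ and $k=n-a+1>n/2$. Let $q_s$ be the output of learner $s$ on the first $a-1$ cases, and let $\mu(y)=\sum_sw_s\prod_{j\ge a}q_s(y_j|X_j)$. Keeping one term of this sum, Lemmas 3.1 and 3.2 give
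$$\frac1nCV(S)\ge\frac1n\log L_s(S)-\frac{v_s}a-\frac1k\log\frac1{w_s}.\qquad\square$$

## 4 A Framework for Independent Data

The regret of Section 3 can be pessimistic when the expert is right. We now characterize the classical minimax risk. In this section there are no contexts, and $Y_1,Y_2,\dots$ are independent draws from a distribution $P$ on a finite set. We write $Y^n=(Y_1,\dots,Y_n)$.

It costs nothing to allow degrees of trust. An *allowance* is any function $b$ from distributions to $[0,\infty]$ that is finite somewhere. It states how much error we tolerate when the truth is $P$. Define
$$R_n(b)=\inf_{\hat p}\ \sup_{P:\,b(P)<\infty}\big[E\,KL(P,\hat p_{Y^n})-b(P)\big],\qquad U_N(b)=\max_{0\le n<N}(n+1)R_n(b)_+.$$

**Correct Expert.** Take $b=0$ on $\mathcal M$ and $b=\infty$ elsewhere. Then $R_n$ is the minimax KL risk of $\mathcal M$. The sequence $U_N$ decides every bound $R_{n-1}=O(\phi(n))$ for which $n\phi(n)$ is nondecreasing, so it covers parametric and nonparametric rates alike.

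**Approximately Correct Expert.** Take $b(P)=c\inf_{p\in\mathcal M}KL(P,p)$. Then $R_n$ is the best remainder in an oracle inequality with leading constant $c$.

**4.1 Contraction of a Prior.** A *prior* is a finitely supported distribution $\pi$ on $\{P:b(P)<\infty\}$. Let $P_\pi$ and $b(\pi)$ be the means of $P$ and $b(P)$ under $\pi$. Define
$$I(\pi)=E_\pi KL(P,P_\pi),\qquad s(\pi)=\sup_{\pi'\ll\pi,\ \pi'\ne\pi}\frac{KL(P_{\pi'},P_\pi)}{KL(\pi',\pi)},$$
with $s=0$ for a point mass. Here $I(\pi)$ is the mutual information between $P$ and one observation. The *contraction coefficient* $s(\pi)\in[0,1]$ is the largest fraction of any information about $P$ that helps to predict one observation. Let
$$G_N(b)=\sup_\pi\ \big(I(\pi)-b(\pi)\big)_+\cdot\min\Big\{N,\frac1{s(\pi)}\Big\}.$$
This definition involves no learner and only one observation. The next lemma splits any prior into priors with small contraction coefficient.

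LEMMA 4.1. *For every $k>0$, a prior $\pi$ is a finite mixture $\sum_cw_c\pi_c$ in which every $s(\pi_c)\le1/k$ and*
$$I(C;P)\le k\,I(C;Y_1).$$
*Here $C$ is drawn from $w$, then $P$ from $\pi_C$, then $Y_1$ from $P$.*

**Proof of Lemma 4.1:** With $H$ denoting entropy, put $\Phi(\nu)=kH(P_\nu)-H(\nu)$ for priors $\nu\ll\pi$. For any finite mixture $\nu=\sum_cw_c\nu_c$,
$$\Phi(\nu)-\sum_cw_c\Phi(\nu_c)=\sum_cw_c\big[k\,KL(P_{\nu_c},P_\nu)-KL(\nu_c,\nu)\big].\tag{4.1}$$
The function $\Phi$ is continuous on a simplex, so the convex hull of its graph is compact. Hence some finite mixture $\pi=\sum_cw_c\pi_c$, with all $w_c>0$, minimizes $\sum_cw_c\Phi(\pi_c)$. The minimum is at most $\Phi(\pi)$. By (4.1), this says that $I(C;P)\le kI(C;Y_1)$.

Let $\pi'\ll\pi_c$. For small $\epsilon>0$ we can write $\pi_c=\epsilon\pi'+(1-\epsilon)\pi''$ with $\pi''$ a prior. This further split cannot lower the minimum, so (4.1) gives
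$$k\epsilon\,KL(P_{\pi'},P_{\pi_c})\le\epsilon\,KL(\pi',\pi_c)+KL(\pi'',\pi_c).$$
The last term is $O(\epsilon^2)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ shows that $s(\pi_c)\le1/k$. $\square$

**4.2 Learning - Arbitrary Knowledge, Independent Data.** We can now state the main result of this section.

THEOREM 4.1. *For every allowance $b$ and every $N$,*
$$\tfrac14\,G_N(2b)\ \le\ U_N(b)\ \le\ 16\,G_N(b).$$
*In particular, for a Correct Expert with any model $\mathcal M$, the quantity $\max_{n<N}(n+1)R_n$ lies between $1/4$ and $16$ times*
$$\sup_{\pi\text{ on }\mathcal M}\ \frac{I(\pi)}{\max\{s(\pi),\,1/N\}}.$$

Thus the best constant $d$ in a bound $R_n\le d/(n+1)$ is, up to these factors, $\sup_\pi I(\pi)/s(\pi)$.

**Proof of Theorem 4.1:** Under a prior $\pi$, the best learner is the Bayesian predictor, whose risk is $r_n(\pi)=I(P;Y_{n+1}\mid Y^n)$. This is nonincreasing in $n$. Put $\rho_n(\pi)=r_n(\pi)-b(\pi)$. We have
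$$R_n(b)=\sup_\pi\rho_n(\pi).\tag{4.2}$$
To see this, restrict to learners that mix in the uniform distribution with weight $\delta$. They form a compact convex set, on which the risk is continuous and convex, and the risk is affine in $\pi$. So the minimax theorem [9] applies. The restriction changes each side of (4.2) by at most $-\log(1-\delta)$, and we let $\delta\to0$.

*Lower bound.* Let $\pi_n$ be the posterior given $Y^n$, and write $s=s(\pi)$. Then
$$I(Y^n;Y_{n+1})=E\,KL(P_{\pi_n},P_\pi)\le s\,E\,KL(\pi_n,\pi)=s\,I(P;Y^n)\le ns\,I(\pi).$$
Consequently
$$r_n(\pi)=I(\pi)-I(Y^n;Y_{n+1})\ge(1-ns)I(\pi).$$
Let $k=\min\{N,1/s\}\ge1$ and $n=\lceil k/2\rceil-1$. Then $0\le n<N$, $ns\le1/2$ and $n+1\ge k/2$. Therefore $U_N(b)\ge\frac k4\,(I(\pi)-2b(\pi))_+$.

*Upper bound.* Write $G=G_N(b)$. Let $l$ be a positive integer and $0<k\le\min\{l,N\}$, and split $\pi$ as in Lemma 4.1. Each piece satisfies $I(\pi_c)\le b(\pi_c)+G/k$. Averaging,
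$$I(P;Y_1\mid C)\le b(\pi)+G/k.$$
The chain rule gives $I(\pi)=I(C;Y_1)+I(P;Y_1\mid C)$. Hence
$$\begin{aligned}I(P;Y^l)&\le I(C;P)+l\,I(P;Y_1\mid C)\\&\le k\,I(\pi)+(l-k)\,I(P;Y_1\mid C).\end{aligned}$$
Since $I(P;Y^l)=\sum_{t<l}r_t(\pi)\ge l\,r_{l-1}(\pi)$, subtracting $l\,b(\pi)$ and dividing by $l$ yields
$$\rho_{l-1}(\pi)\le\frac kl\,\rho_0(\pi)+\frac Gk.$$
This holds for every prior. Apply it to the posterior given $Y^{a-1}$ and average over $Y^{a-1}$:
$$\rho_{a+l-2}(\pi)\le\frac kl\,\rho_{a-1}(\pi)+\frac Gk.\tag{4.3}$$

We prove by induction that $\rho_{n-1}(\pi)\le16G/n$ for $1\le n\le N$. For $n=1$ we have $\rho_0\le G$, because $s\le1$. For $n\ge2$, take $a=\lceil n/2\rceil<n$, $l=n-a+1>n/2$ and $k=n/8$. Then (4.3) gives
$$\rho_{n-1}(\pi)\le\frac14\cdot\frac{32G}n+\frac{8G}n=\frac{16G}n.$$
Now (4.2) proves the upper bound. For a Correct Expert $2b=b$, which gives the last statement. $\square$

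## 5 Evaluating Parameter Constraints

We return to the framework of Section 3 and bound $V_N$ for concrete kinds of knowledge. Let $\mathcal M=\{p_\theta:\theta\in\Theta\}$.

**5.1 Learning - Bayesian Approach, Full Data Observability, Convex Constraints.** At the Entry Level, $p_\theta(z)$ is a single parameter. Parameter Sharing, Parameter Sharing Trees, Probability Mass Sharing and linear inequalities all cut out convex sets, however they overlap. They therefore satisfy:

**Convexity Assumption.** The set $\Theta$ is compact and convex, of dimension $d$, and $\theta\mapsto p_\theta$ is affine and injective.

Let $Z(S)=\int_\Theta\prod_{z\in S}p_\theta(z)\,d\theta$. The Bayesian predictor with a flat prior is $\hat p_S(z)=Z(S+z)/Z(S)$. For Parameter Sharing Trees it is the predictor of [17] with all Dirichlet parameters equal to 1.

THEOREM 5.1. *Under the Convexity Assumption, this predictor has regret at most $n\log(1+d/n)\le d$ on every data set of size $n$. Moreover, $\lim_{N\to\infty}V_N=d$.*

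So each linear constraint that lowers the dimension by one lowers the best uniform regret by exactly one. If no constraint links the tables of different variables, the predictor factors over variables, and the bound $d$ also holds at the Record Level.

The upper bound does not use the finiteness of the outcome set. By (3.1), it gives excess risk at most $(M-1)/(n+1)$ for mixtures of $M$ densities. This strengthens the bound in expectation of [7] by giving an explicit constant and allowing the model to be wrong.

**Proof of Theorem 5.1:** Let $\theta^*$ maximize the likelihood of $S$. If $L(S)>0$, then $Z(S)>0$ by continuity. The set $(1-\epsilon)\Theta+\epsilon\theta^*$ lies in $\Theta$, so
$$Z(S)\ge(1-\epsilon)^d\int_\Theta\prod_i\big[(1-\epsilon)p_\theta(z_i)+\epsilon\,p_{\theta^*}(z_i)\big]d\theta,$$
with equality at $\epsilon=0$. The derivative of the right side at 0 is therefore at most zero. This reads $\sum_ip_{\theta^*}(z_i)Z(S-z_i)\le(n+d)Z(S)$, or
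$$\frac1n\sum_i\frac{p_{\theta^*}(z_i)}{\hat p_{S-z_i}(z_i)}\le1+\frac dn.$$
The inequality of arithmetic and geometric means gives the first claim.

For the second, let $d\ge1$ and choose finitely many contexts that determine $\theta$. Draw $\theta$ uniformly from a ball in the relative interior of $\Theta$. Then draw $n$ independent cases, with contexts uniform on the chosen set and outcomes from $p_\theta$. The expected regret of any learner is at least
$$E\Big[\log L(S)-\sum_i\log p_\theta(Z_i)\Big]+n\,r_{n-1},\qquad r_t=I(\theta;Z_{t+1}\mid Z_1,\dots,Z_t).$$
On the ball the support is fixed and the Fisher information is nonsingular. By Wilks' theorem [22], twice the bracket converges in law to $\chi^2_d$. The bracket is nonnegative, so its mean has lower limit at least $d/2$.

Next, $\theta$ is an affine function of the probabilities of the cases. Empirical frequencies therefore estimate it with mean squared error $O(1/n)$. The Gaussian maximum entropy bound gives
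$$\sum_{t<n}r_t=I(\theta;Z_1,\dots,Z_n)\ge\frac d2\log n-O(1),$$
so $\limsup_n n\,r_{n-1}\ge d/2$. Since $V_N$ is nondecreasing, its limit is at least $d$. $\square$

**5.2 Learning - Partial Data Observability, Interacting Constraints.** Ratio constraints and missing values destroy convexity. What survives is the following:

**Polynomial Assumption.** Each $p_\theta(z)$ is a polynomial of degree at most $m$ in $\theta$. The set $\Theta$ lies in a union of irreducible complex varieties of dimension at most $d$, whose degrees sum to $\Delta$.

This holds at the Record Level for any Bayesian Network with $m$ variables, observed or hidden. If any linear constraints are combined with $r$ ratio equations $\theta_1\theta_2=\theta_3\theta_4$, Bézout's inequality gives $\Delta\le2^r$.

THEOREM 5.2. *Under the Polynomial Assumption, for every $N$,*
$$V_N\le12\big[d\log(1+200m)+\log(7\Delta)\big].$$

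By Theorem 3.1 we need not design a learner. It is enough to bound a norm.

**Proof of Theorem 5.2:** Let $A=\Delta(1+200m)^d$. We show that $\|T_{\mathbf x}\|\le7A$. The tensor has finitely many entries, so we may assume that $\Theta$ is finite.

Chardin [6] proved that the polynomials of degree at most $t$, restricted to an irreducible variety of dimension $d$ and degree $\delta$, span a space of dimension at most $\delta\binom{t+d}d$. Also $\binom{ml+d}d\le\tau^{-d}(1+\tau)^{ml+d}$ for all $\tau>0$. Taking $\tau=1/(200m)$, the polynomials of degree at most $ml$ span a space of dimension at most $Ae^{l/200}$ on $\Theta$.

It follows that, for a random polynomial $Q$ of degree at most $ml$ and a nonempty $B\subseteq\Theta$,
$$E\max_{\theta\in B}|Q(\theta)|^{1/2}\le Ae^{l/200}\max_{\theta\in B}E|Q(\theta)|^{1/2}.\tag{5.1}$$
Indeed, take a basis of these polynomials on $B$, and as many points $\theta_j\in B$, chosen to maximize the absolute determinant of the evaluation matrix (Fekete points). Cramer's rule gives $|Q(\theta)|\le\sum_j|Q(\theta_j)|$ on $B$, and the square root is subadditive.

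Fix $q_1,\dots,q_n$ and draw independent $Y_i\sim q_i$. For each $\theta$ put
$$f_i=\frac{p_\theta(Y_i|x_i)}{q_i(Y_i)},\qquad u_i=f_i-1,\qquad\kappa_i=1-E\sqrt{f_i}\ge0,\qquad\kappa=\sum_i\kappa_i.$$
Let $F=\prod_if_i$. We must bound $E\max_\theta\sqrt F$. For a fixed $\theta$ we have $E\sqrt F\le e^{-\kappa}$. Expand $F=\sum_le_l$, where $e_l$ is the $l$-th elementary symmetric function of the $u_i$. It has degree at most $ml$ in $\theta$.

For complex $\zeta$ with $|\zeta|=2$,
$$|1+\zeta u_i|\le1+u_i\operatorname{Re}\zeta+\min\{2u_i^2,\,4|u_i|\}\le1+u_i\operatorname{Re}\zeta+15(\sqrt{f_i}-1)^2.$$
The first step uses $|w|\le(1+|w|^2)/2$ and the triangle inequality. The second is checked separately for $f_i\le3$ and $f_i\ge3$.

With $\alpha_i=-Eu_i\ge0$, we have $E(\sqrt{f_i}-1)^2=2\kappa_i-\alpha_i$. Hence $E|1+\zeta u_i|\le1+30\kappa_i$. Cauchy's formula for the coefficients of $\prod_i(1+\zeta u_i)$ now gives
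$$E|e_l|\le2^{-l}e^{30\kappa}.$$

For $j\ge1$, let $B_j=\{\theta:j-1\le\kappa<j\}$. On $B_j$, for $l>100j$, we get $E|e_l|\le e^{-l/3}$ and so $E|e_l|^{1/2}\le e^{-l/6}$. The truncation $Q=\sum_{l\le100j}e_l$ thus satisfies
$$E|Q|^{1/2}\le e^{1-j}+\sum_{l>100j}e^{-l/6}\le3e^{-j}.$$
Applying (5.1) to $Q$ and to each remaining $e_l$,
$$E\max_{B_j}\sqrt F\le3Ae^{-j/2}+A\sum_{l>100j}e^{-l/7}\le4Ae^{-j/2}.$$
The sum over the nonempty $B_j$ is less than $7A$. Theorem 3.1 gives $V_N\le12\log(7A)$. $\square$

## 6 Examples

**6.1 Email Modelling Without an Expert.** In the Bayesian Multinet of [17], each author has a distribution over $K$ words for a given topic. An oracle names the set $s$ of words whose probabilities are shared by all authors. At the Entry Level, each $s$ defines a convex model. Its dimension $d_s$ is at least $K-1$, since it contains the fully shared model.

By Theorem 5.1, the best uniform regret with the oracle is $d_s$. Without the oracle, Theorem 3.2 with $w_s=2^{-K}$ gives regret at most
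$$2d_s+2K\log2\le3.4\,d_s+1.4$$
against all schemes $s$ at once. The oracle improves the guarantee by at most a constant factor.

**6.2 When Counting Parameters Fails.** If each case involves its own independent group of parameters, then $T_{\mathbf x}$ is a product of vectors and $\|T_{\mathbf x}\|^2=\prod_i\sum_yL(x_i,y)$. This shows that both terms in Theorem 5.2 are needed.

Consider two CPDs $(a,c,b,e)$ and $(c,b,a,e)$, with known values $c=0.2$ and $e=0.3$ and the shared ratio $a/c=c/b$. The solutions are $(a,b)=(0.1,0.4)$ and $(0.4,0.1)$. A model made of $r$ independent copies has no free parameters and has $\Delta=2^r$. Yet $V_r\ge\frac r2\log_21.3$.

Next, take $d$ contexts. In each, let $m$ independent binary variables share one parameter specific to that context. The standard lower bound on binomial coefficients gives
$$\sum_yL(x,y)=\sum_{j=0}^m\binom mj\Big(\frac jm\Big)^j\Big(1-\frac jm\Big)^{m-j}\ge\max\{2,\sqrt{m/2}\}.$$
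So the Record Level regret $V_d$ is of order $d\log(m+1)$.

**6.3 Knowledge That Helps Only If It Is Right.** Theorems 3.1 and 4.1 measure different things. Let $\theta\in\{1,2,3,4\}^J$. An outcome is a prefix of $\theta$ whose length is at least $i$ with probability $2^{-i}$, for $0\le i\le J$. If the model is correct, the learner that treats unseen digits as uniform has risk
$$\log4\sum_{i=1}^J2^{-i}(1-2^{-i})^n\le2\log4\int_0^1(1-u)^n\,du<\frac3{n+1},$$
whatever the value of $J$. However, $V_1=\log\sum_yL(y)\ge J\log2$.

## 7 Summary and Future Work

We have characterized, up to absolute constants, what any Domain Knowledge about a discrete model can guarantee. With no assumption on the data, the answer is the logarithm of the spectral norm of the Likelihood Tensor. With independent data and a correct expert, it is the largest ratio of information to contraction over priors. For convex constraints the first answer sharpens to exactly the number of free parameters. For interacting constraints and incomplete data it is controlled by dimension and degree.

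Several questions remain. First, we have not optimized the constants in Theorems 3.1 and 4.1, and our risk bounds hold in expectation rather than with high probability. Second, for independent data and a wrong expert, Theorem 4.1 leaves a factor of 2 in the allowance. Inequality (3.1) has leading constant one, but we proved it tight only for exchangeable data. Finally, the general learners are not computationally efficient. It would be useful to know for which constraints the same guarantees can be reached in polynomial time.
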